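# Damped Newton Steps Attain the Straight Line Complexity of a Linear Program up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much the ordinary primal-dual Newton direction can achieve when the centering parameter and the step size lie in $[0,1]$ and the iterates are free to leave the central path. We give a rule for these two numbers that starts from a strictly feasible point near the path. Suppose that some polygonal path with $T$ segments in a wide neighborhood reduces the normalized duality gap to $\epsilon$. Then the rule does the same in $O(Tn^4\log^2 n)$ Newton steps, with no further dependence on $\epsilon$ or on the data. In particular, the number of steps is polynomial in $n$ alone for network flow and generalized flow problems. Earlier bounds of this kind required layered least squares or trust region directions. Leaving the path is necessary: no damped rule that keeps the Tanabe-Todd-Ye potential below a fixed level has such a bound, even with two variables. The rule uses exact real arithmetic, square roots and some auxiliary linear algebra. Its analysis rests on the fact that the minors of a real matrix occupy only polynomially many levels on a doubly logarithmic scale.

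**Key words:** linear programming, interior-point methods, step sizes, straight line complexity, self-dual.

**AMS Subject classification:** 90C05, 90C51.

## 1 Introduction

We study the linear program

$$(LP)\qquad \min\ c^Tx,\quad Ax=b,\quad x\ge0,$$

where $A\in\mathbb R^{m\times n}$ has full row rank, together with its dual

$$(LD)\qquad \max\ b^Ty,\quad A^Ty+s=c,\quad s\ge0.$$

The standard primal-dual method moves along the Newton direction for the equations $x_js_j=\sigma\mu$, where $\mu=x^Ts/n$. Only the centering parameter $\sigma$ and the step size $\alpha$ remain to be chosen. We call a step *damped* if $\sigma\in[0,1]$ and $\alpha\in(0,1]$.

Most analyses confine the iterates to a neighborhood of the central path, while implementations go almost to the boundary. Tütüncü [16] addressed this difference with a potential-reduction algorithm built on the homogeneous self-dual formulation of Ye, Todd, and Mizuno [19]. His algorithm imposes centrality on one artificial variable only, and he suggested that freer step sizes could give faster progress. We show that steps to the vicinity of the boundary give the Newton direction a guarantee that damped steps cannot achieve inside any fixed neighborhood.

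The known guarantees of this type use other directions. Vavasis and Ye [17] introduced layered least squares steps and obtained an iteration bound that is independent of $b$ and $c$. Dadush, Huiberts, Natura, and Végh [3] expressed such a bound through the scaling-invariant condition number $\bar\chi_A^*$. Allamigeon, Dadush, Loho, Natura, and Végh [2] used subspace layered least squares steps to come within a factor $O(n^{1.5}\log n)$ of the fewest segments of any polygonal path in a wide neighborhood. This benchmark is captured by the *straight line complexity* of the problem. The trust region directions of Lan, Monteiro, and Tsuchiya [9] give sharper factors [6].

For the ordinary direction, the closest result that we know is due to Monteiro and Tsuchiya [11]. They bound the number of iterations of the Mizuno-Todd-Ye predictor-corrector method by

$$O\big(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log\log(\mu^0/\epsilon)\big).$$

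The second term pays for crossing long straight parts of the central path by quadratic convergence. Such parts can occur in the middle of the path when the entries of $b$ or $c$ differ greatly in size, so the term does not concern only the final approach to the solution.

We remove the second term and replace the condition number by the straight line complexity. From a strictly feasible point near the central path, our damped steps come within a factor $O(n^4\log^2n)$ of every polygonal path in the neighborhood $x_js_j\ge2^{-n}\mu$, whatever directions that path uses (Theorem 5.1). The self-dual formulation supplies such a starting point for an arbitrary instance, and the comparison is then with paths for the artificial problem.

The basic operation is a large update in the sense of [7]: we fix a very small target and take several Newton steps toward it. Each step that is cut short leaves one more variable at the level of the target, and that variable never blocks again. Hence $n+1$ steps suffice, however small the target is. The tendency of interior-point directions to follow a face that they have approached is classical [10]. The difficulty is that the constraints approached may be nearly dependent. We prove that this can interfere at only polynomially many scales, for every real matrix, and that each failed attempt identifies one of them.

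The result has limits. Our polynomial factor is larger than those in [2, 6]. The rule computes a tableau and some determinants to select $\sigma$, and it discards some trial steps, all of which are counted. We make no claim about bit sizes. Linear programming itself was recently shown to be strongly polynomial by a different algorithm, due to OpenAI (see [20]). Straight line complexity can be exponential [1, 8], so our theorem does not give that conclusion for the Newton method on all problems.

Section 2 sets up the benchmark and shows that a bounded potential rules out our guarantee. Section 3 counts the scales of a matrix. Section 4 analyzes one large update. Section 5 gives the algorithm and its consequences. Throughout, $n\ge2$, logarithms are to base 2, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm. Products and quotients of vectors are componentwise.

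## 2 Newton steps and straight intervals

Let $F$ be an $n$-dimensional affine space of points $z=(x,s)\in\mathbb R^{2n}$ such that

$$(x-x')^T(s-s')=0\qquad\text{for all } z,z'\in F. \tag{1}$$

Let $F_0$ be its space of directions. The equations of (LP) and (LD) define such a space. So do those of the homogeneous self-dual formulation [19], with $n+1$ pairs of variables, once its free variables are projected out.

We assume that $F$ contains a positive point. For every $\mu>0$ there is then a unique positive $z(\mu)\in F$ with $x(\mu)s(\mu)=\mu e$. Put

$$\mu(z)=x^Ts/n,\qquad \delta(z)=\|xs/\mu(z)-e\|.$$

We are given a positive $z^0\in F$ with $\delta(z^0)\le1/4$, and we write $\mu^0=\mu(z^0)$.

By (1), $\mu(\cdot)$ is affine on $F$, and $x^Ts'+x'^Ts=n\mu(z)+n\mu(z')$. For nonnegative $z,z'\in F$ with $\mu(z')\le\mu(z)$, this gives

$$x'_js_j\le2n\mu(z),\qquad s'_jx_j\le2n\mu(z). \tag{2}$$

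In particular,

$$z'\le2n\,z(\mu)\qquad\text{if } z'\in F,\ z'\ge0,\ \mu(z')\le\mu. \tag{3}$$

The Newton direction at $z>0$ with *target* $\nu=\sigma\mu(z)$ is the unique $\Delta z\in F_0$ with

$$s\,\Delta x+x\,\Delta s=\nu e-xs. \tag{4}$$

A damped step moves to a positive point $z+\alpha\Delta z$, where $\sigma\in[0,1]$ and $\alpha\in(0,1]$. It changes $\mu(z)$ to $(1-\alpha)\mu(z)+\alpha\nu$. We first recall the usual short steps.

**Lemma 2.1** *Let $z\in F$ be positive with $\delta(z)\le1/4$, and let $Q\ge2$. Then $O(\sqrt n\log Q)$ damped steps divide $\mu$ by $Q$ and preserve $\delta\le1/4$. A step with $\sigma=\alpha=1$ preserves $\mu$ and gives a point with $\delta\le\delta(z)^2$.*

PROOF: If $1-1/(4\sqrt n)\le\sigma\le1$, then

$$r:=\|xs/\nu-e\|=\sigma^{-1}\sqrt{\delta(z)^2+n(1-\sigma)^2}\le1/2.$$

The standard inequality $\|\Delta x\Delta s\|\le2^{-3/2}\|(xs)^{-1/2}(\nu e-xs)\|^2$ from [18, Chapter 5] gives $\|\Delta x\Delta s\|\le\nu r^2$. Thus all products stay positive along the full step, which ends with $\delta\le r^2$. $\square$

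Call an interval $[\mu_-,\mu_+]\subset(0,\infty)$ *straight* if

$$\max\left\{\frac{x_j(\mu_-)}{x_j(\mu_+)},\ \frac{s_j(\mu_-)}{s_j(\mu_+)}\right\}\ge2^{-4n}\qquad\text{for every } j. \tag{5}$$

For $0<\epsilon<\mu^0$, let $\ell(\epsilon)$ be the least number of straight intervals that cover $[\epsilon,\mu^0]$. Put $\ell(0)=\sup_{\epsilon>0}\ell(\epsilon)$. This is finite because the central path converges to a strictly complementary solution.

Condition (5) is a form of the polarization property of [2]. The next proposition is essentially from that paper, and we prove it with the constants that we need. For (LP), let $x_j^{\mathfrak m}(g)$ be the largest value of $x_j$ among feasible points whose cost is within $g$ of the optimum. Let $\mathrm{SLC}_j$ be the fewest pieces of a continuous piecewise linear function lying between $x_j^{\mathfrak m}/2$ and $x_j^{\mathfrak m}$. By [2, Lemma 1.2],

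$$x_j^{\mathfrak m}(n\mu)/(2n)\le x_j(\mu)\le x_j^{\mathfrak m}(n\mu). \tag{6}$$

**Proposition 2.1** *(i) Let $0<\epsilon<\mu^0$. Suppose that a polygonal path with $T$ segments lies in*

$$\mathcal N=\{z\in F:\ z\ge0,\ xs\ge2^{-n}\mu(z)e\}$$

*and joins a point with $\mu\ge\mu^0$ to a point with $\mu\le\epsilon$. Then $\ell(\epsilon)\le T$.*

*(ii) For a strictly feasible pair (LP), (LD), we have $\ell(0)\le2\sum_j\mathrm{SLC}_j$.*

PROOF: (i) Cut the path where $\mu$ first equals $\epsilon$. Consider a segment with endpoints $z'$ and $z''$, where $\mu_-=\mu(z')\le\mu(z'')=\mu_+$. It suffices to show that $[\mu_-,\mu_+]$ is straight.

Put $\gamma=2^{-n}$ and $t=\sqrt{\mu_-/\mu_+}$. The two ratios in (5) have product $t^2$, so we may assume $t<\gamma/(4n)$. The point $tz''+(1-t)z'$ lies in $\mathcal N$, and therefore

$$\gamma t\mu_+\le2nt^2\mu_++t(x'_js''_j+s'_jx''_j).$$

One of the last two products, say $x'_js''_j$, is thus at least $\gamma\mu_+/4$. By (3), it is at most $4n^2\mu_+x_j(\mu_-)/x_j(\mu_+)$. Now (5) follows from $16n^2\le2^{3n}$.

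(ii) Fix $j$, and let $[\mu_a,\mu_b]\subseteq[\epsilon,\mu^0]$ correspond to one linear piece. Linear interpolation and (6) give

$$x_j(\mu)\le8n\max\{x_j(\mu_a),\ x_j(\mu_b)\mu/\mu_b\}$$

on this interval. Split it where the two terms are equal.

For $\mu_-\le\mu_+$ in the lower part, (3) gives $x_j(\mu_+)\le8nx_j(\mu_a)\le16n^2x_j(\mu_-)$. In the upper part, it gives $s_j(\mu_-)\ge s_j(\mu_b)/(8n)\ge s_j(\mu_+)/(16n^2)$. The common refinement of these subdivisions over all $j$ consists of at most $2\sum_j\mathrm{SLC}_j$ straight intervals. $\square$

The usual safeguards exclude any bound in terms of $n$ and $\ell$. Recall the Tanabe-Todd-Ye potential function (see [15]),

$$\Phi_\rho(z)=\rho\log(x^Ts)-\sum_j\log(x_js_j),\qquad\rho\ge n.$$

It is bounded above along any sequence that decreases it. With $\rho=n$, it is also bounded on every neighborhood $xs\ge\gamma\mu e$ with $\gamma>0$.

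**Proposition 2.2** *Consider $\min\{x_1:x_1+x_2=1,\ x\ge0\}$, or its direct sum with another linear program. Let strictly feasible iterates be generated from (4) with $\nu\ge0$ and with primal and dual step sizes in $[0,1]$, which may differ. Suppose that all iterates have gap $g_k=(x^k)^Ts^k\le1/2$ and satisfy $\Phi_\rho\le C$. Then $g_k\le\epsilon$ requires*

$$k\ge\frac{\log\log(1/\epsilon)}{\log\rho}-O(1),$$

*where the constant depends only on $\rho$, $C$ and $g_0$.*

PROOF: Write $(x_1,x_2)=(p,1-p)$ and $(s_1,s_2)=(1+q,q)$. These variables contribute $p+q$ to the gap, so $p,q\le1/2$. Solving (4) gives

$$p+\Delta p=\frac{pq+\nu(1-2p)}{1+q-p}\ge\tfrac23pq.$$

Also $p\ge\frac23pq$, so the next value of $p$ is at least $\frac23pq$. Since every product $x_js_j$ is at most 1,

$$g_{k+1}\ge\tfrac23pq\ge\tfrac49(x_1s_1)(x_2s_2)\ge\tfrac49\,2^{-C}g_k^\rho.$$

Hence $\log(1/g_k)=O(\rho^k)$. $\square$

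The two-variable problem has $\ell(0)=1$ when the initial gap is at most $1/2$.

## 3 The scales of a matrix

For $0<r\le1/2$, define the *level* of $r$ to be $\lfloor\log\log(1/r)\rfloor$. Squaring a number raises its level by one. A matrix can have exponentially many minors, and they can be arbitrarily small. Nevertheless they occupy few levels.

**Theorem 3.1** *Let $Z$ be a real matrix with at most $n$ rows and at most $n$ columns. The absolute values of its minors that lie in $(0,1/2]$ have $O(n^2\log n)$ distinct levels.*

PROOF: List the levels in increasing order and choose one minor from every second level in the list. Call these minors $f_1,\dots,f_k$, and put $a_i=\log(1/|f_i|)$. Then $a_1\ge1$ and $a_{i+1}\ge2a_i$. By induction,

$$a_{i+1}\ge1+a_1+\dots+a_i.$$

Consequently, any two of the $2^k$ products $\prod_{i\in S}f_i$ differ in absolute value by a factor of at least 2. In a nontrivial combination of these products with coefficients in $\{-1,0,1\}$, the largest term exceeds all the others together. The $2^{2^k}$ sums of subfamilies of the products are therefore distinct real numbers.

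Each such sum is the value of an integer polynomial in the entries of $Z$, and these polynomials must be distinct. Each has degree at most $k$ in every entry, so at most $(k+1)^{n^2}$ monomials are available. Each coefficient has absolute value at most $2^k(n!)^k$. Thus

$$2^{2^k}\le\big(2^{k+1}(n!)^k+1\big)^{(k+1)^{n^2}}.$$

Taking logarithms twice gives $k\le(n^2+1)\log(k+1)+O(\log n)$. Hence $k=O(n^2\log n)$. $\square$

This counting is in the spirit of Siegel's lemma and of the bound on zero-patterns in [12]. Its qualitative counterpart is Abhyankar's inequality, which bounds the rank of a valuation by a transcendence degree.

We will need to find particular minors. The following observation suffices.

**Lemma 3.1** *Suppose that each of $n$ rows of a square matrix $M$ is written as a sum of two vectors. By evaluating $2n$ determinants, one can replace each of these rows by one of its summands so that the resulting determinant has absolute value at least $2^{-n}|\det M|$.*

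PROOF: Treat the rows in turn, and keep the summand that gives the larger absolute determinant. By linearity, each choice loses a factor of at most 2. $\square$

For an $n\times k$ matrix $Z$ of full column rank and a positive diagonal matrix $\Theta=\operatorname{diag}(\theta)$, put

$$R=Z(Z^T\Theta Z)^{-1}Z^T\Theta. \tag{7}$$

The matrix $\Theta^{1/2}R\Theta^{-1/2}$ is an orthogonal projection, so

$$\|R\|\le\sqrt{\theta_{\max}/\theta_{\min}}. \tag{8}$$

A large entry of $R$ yields a minor that is bounded both above and below.

**Lemma 3.2** *Suppose that $Z$ contains a $k\times k$ identity submatrix and that its $k\times k$ minors are at most $2^n$ in absolute value. Let all $\theta_j$ lie in $[t,1]$, and suppose that $|R_{ij}|\ge\chi\ge2$. In $O(n^4)$ operations one can find a minor of $Z$ whose absolute value $d$ satisfies*

$$2^{-2n-1}t^n\le d\le2^{2n+2}/\chi.$$

PROOF: Write $\theta^S=\prod_{l\in S}\theta_l$. By the Cauchy-Binet formula,

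$$P:=\det(Z^T\Theta Z)=\sum_{|S|=k}\theta^S(\det Z_S)^2.$$

Obtain $Z'$ from $Z$ by adding row $i$ to row $j$. The formula for a rank-one update gives $\det(Z^T\Theta Z')=P(1+R_{ij})$. Therefore

$$M=\begin{pmatrix}I&\Theta Z'\\ Z^T&0\end{pmatrix}$$

has $|\det M|\ge P\chi/2$.

Split each of the first $n$ rows of $M$ into its left and right blocks, and apply Lemma 3.1. Let $S$ be the set of rows in which the right block is kept. The resulting determinant is nonzero, which forces $|S|=k$, and it equals $\pm\theta^S\det Z_S\det Z'_S$. Put $d=|\det Z_S|$. Since $|\det Z'_S|\le2^{n+1}$, we obtain

$$2^{n+1}\theta^Sd\ge2^{-n}P\chi/2.$$

The upper bound follows from $P\ge\theta^Sd^2$. The lower bound follows from $P\ge t^n$, $\theta^S\le1$ and $\chi\ge2$. $\square$

Stewart [13] and Todd [14] showed that $R$ is bounded over all $\Theta$, by a constant that depends on $Z$ and can be arbitrarily large. The preceding results give a substitute that does not involve this constant.

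**Corollary 3.1** *Let $Z$ be any real $n\times k$ matrix of full column rank, and let $0<\gamma\le1$. For all but $O(n^2\log n\,\log(n/\gamma))$ integers $i\ge0$, the following holds with $t=2^{-2^i}$: whenever all $\theta_j$ lie in $[t,1]$, every entry of $R$ is at most $t^{-\gamma}$ in absolute value.*

PROOF: Since $R$ depends on $Z$ only through its range, we may normalize a $k\times k$ submatrix of largest absolute determinant to the identity. Discard the $O(\log(n/\gamma))$ values of $i$ for which $t^{\gamma/2}>2^{-2n-2}$. For any other $i$, a violation and Lemma 3.2 give a minor with $t^{n+1}\le d\le t^{\gamma/2}$. The level of $d$ is within $O(\log(n/\gamma))$ of $i$. Now apply Theorem 3.1. $\square$

## 4 A large update in $n+1$ Newton steps

Fix the constants

$$L=2^{10n},\qquad H=L^{20n}.$$

They are generous, which makes the estimates easy to check. By Lemma 2.1, dividing $\mu$ by a fixed power of $H$ takes $O(n^{2.5})$ steps, and reducing $\delta$ from $1/4$ to $1/H$ takes $O(\log n)$ steps.

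Let $\hat z\in F$ be a positive reference point with $\delta(\hat z)\le1/4$. To *scale at $\hat z$* is to replace $x_j$ by $x_j/\hat x_j$ and $s_j$ by $s_j\hat x_j/\mu(\hat z)$. This preserves (1), $\delta$, damped steps and the ratios in (5). After scaling, $\mu(\hat z)=1$ and all coordinates of $\hat z$ lie in $[3/4,5/4]$. By (2),

$$z\le3ne\qquad\text{if } z\in F,\ z\ge0,\ \mu(z)\le1. \tag{9}$$

The rest of this section uses the scaled coordinates.

**Lemma 4.1** *In $O(n^4)$ operations one can select a variable $\xi_j$ from each pair $\{x_j,s_j\}$, with partner $\eta_j$, so that $F$ is given by a tableau*

$$\eta=h+K\xi,$$

*where $K$ is skew-symmetric, $\|K\|\le2^n$, and every minor of $K$ is at most $2^n$ in absolute value.*

PROOF: Write $F_0=\{(Up,Vp):p\in\mathbb R^n\}$. By (1), $\|(U+V)p\|^2=\|Up\|^2+\|Vp\|^2$, so $U+V$ is nonsingular. Apply Lemma 3.1 to its rows. We obtain a matrix $M$ whose $j$th row comes from $U$ or from $V$, and this choice defines $\xi_j$.

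Then $K=(U+V)M^{-1}-I$. It is skew-symmetric by (1), and $|\det(I+K)|\le2^n$. Since $(I+K)^T(I+K)=I+K^TK$, the singular values $\lambda_i$ of $K$ satisfy $\prod_i(1+\lambda_i^2)^{1/2}\le2^n$. This product bounds the norm and every minor of $K$. $\square$

Now give the two variables in pair $j$ a second set of names, $u_j$ and $v_j$. The $u_j$ will be the variables that shrink with $\mu$. Let

$$J=\{j:\xi_j=v_j\},\qquad I=\{j:\xi_j=u_j\}.$$

Let $Z$ be the $n\times|J|$ matrix with $K_{IJ}$ in the rows $I$ and the identity in the rows $J$. Skew-symmetry turns the tableau into

$$Z^Tu=h_J+K_{JJ}v_J,\qquad v_I=h_I+K_{II}u_I+K_{IJ}v_J. \tag{10}$$

The matrix $Z$ satisfies the hypotheses of Lemma 3.2, and $\|Z\|\le L$. Let $\zeta\ge0$ be an upper bound on the absolute values of the entries of $h_J$ and $K_{JJ}$. If $J$ is empty, terms involving $Z$ are zero.

**Procedure Jump**$(\bar z,\nu)$. Put $\mu=\mu(\bar z)$, $t=\nu/\mu$ and $z=\bar z$. Repeat the following $n+1$ times.

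1) Form $R$ in (7) with $\theta=u/v$. If some $|R_{ij}|>1/(H\mu)$, abandon the jump.

2) Compute the Newton direction at $z$ with target $\nu$. Take the largest $\alpha\le1$ such that $z+\alpha\Delta z\ge(t/2)\bar z$, and replace $z$ by $z+\alpha\Delta z$.

Step 2 is an ordinary ratio test. It allows a variable to fall to the fraction $t/2$ of its initial value, and $t$ can be arbitrarily small. Step 1 only decides whether to continue.

**Theorem 4.1** *Let $\bar z\in F$ be positive, and suppose that*

$$\delta(\bar z)\le1/H,\qquad\bar v\ge e/L,\qquad\nu>0,\qquad H\zeta\le\nu\le\mu=\mu(\bar z)\le H^{-4}.$$

*Then every step of Jump$(\bar z,\nu)$ is a damped step, and the following hold.*

*(i) If the jump is completed, its endpoint has $\mu(z)=\nu$ and $\delta(z)\le1/4$.*

*(ii) If the jump is abandoned, then $\nu<\mu^2$. In $O(n^4)$ operations one can then find a minor of $Z$ whose absolute value $d$ satisfies $\nu^{2n}\le d\le\sqrt\mu$.*

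PROOF: Put $a=\|v-\bar v\|$. We show by induction that after $k$ steps,

$$z\ge(t/2)\bar z,\qquad\nu\le\mu(z)\le\mu,\qquad a+1/H\le L^{6k}/H. \tag{11}$$

This holds for $k=0$. Note that $L^{6k}/H\le L^{-16}$ for $k\le n+1$.

Assume (11). Together with (9), it gives

$$\frac1{2L}\le v_j\le3n,\qquad\frac{\nu}{12n}\le u_j\le2nL\mu,\qquad\frac\nu L\le\theta_j\le L^3\mu\le1. \tag{12}$$

Here we used $\bar u_j\ge\mu/(6n)$ and $u_jv_j\le n\mu$.

Suppose that the jump is abandoned at this point. If $\nu\ge\mu^2$, then (8) and (12) would give $\|R\|\le L^2\mu^{-1/2}\le1/(H\mu)$. Hence $\nu<\mu^2$. Lemma 3.2 gives a minor with

$$\nu^{2n}\le2^{-2n-1}(\nu/L)^n\le d\le2^{2n+2}H\mu\le\sqrt\mu,$$

where the outer inequalities use $\nu\le\mu\le H^{-4}$. This is (ii).

Suppose now that the test is passed. We first show that $D=\|\Delta v\|$ is small. With $u^+=u+\Delta u$, equation (4) reads

$$u^++\Theta\Delta v=\nu/v. \tag{13}$$

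By (10), $\Delta v=Z\Delta v_J+f$, where $f_I=K_{II}\Delta u_I$ and $f_J=0$. Multiplying (13) by $Z^T$ and solving for $\Delta v_J$, we obtain

$$\Delta v=Z(Z^T\Theta Z)^{-1}g+f-Rf, \tag{14}$$

where

$$g=Z^T(\nu/v-t\bar u)+tZ^T\bar u-Z^Tu^+.$$

To bound $g$, write

$$\frac\nu v-t\bar u=\nu\Big(\frac1v-\frac1{\bar v}\Big)+\frac\nu{\bar v}\Big(e-\frac{\bar u\bar v}\mu\Big).$$

This vector has norm at most $\nu(2L^2a+L/H)$. Both $\bar z$ and $z+\Delta z$ satisfy (10). Using (9), we get

$$\|Z^T\bar u\|\le L\zeta/2,\qquad\|Z^Tu^+\|\le L\zeta/2+n\zeta D.$$

Since $\zeta\le\nu/H$, it follows that

$$\|g\|\le\nu\big(2L^3a+(2L^2+nD)/H\big).$$

The identity block of $Z$ and (12) give $\|Z(Z^T\Theta Z)^{-1}\|\le L^2/\nu$.

For the other terms of (14), equations (12) and (13) give $\|\Delta u\|\le L^3\mu(1+D)$. The test gives $1+\|R\|\le2n/(H\mu)$. Thus

$$\|f-Rf\|\le\frac{2n}{H\mu}\,2^nL^3\mu(1+D)\le L^4(1+D)/H.$$

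Altogether, $D\le2L^5a+L^5(1+D)/H$. Since $L^5/H\le1/2$, we conclude that

$$D\le4L^5(a+1/H).$$

Hence $a+D+1/H\le L^{6(k+1)}/H$, which proves the last part of (11) for the next iterate. The first two parts follow from the ratio test and the update of $\mu(z)$. In particular $\sigma=\nu/\mu(z)\le1$. Moreover $v+\Delta v>\bar v/2$, so no $v_j$ limits the step.

It remains to follow the small variables. Put

$$\omega_j=\frac{u_j}{t\bar u_j},\qquad\omega_j^+=\frac{u_j^+}{t\bar u_j},\qquad\pi_j=\frac{v_j\bar u_j}{\mu}.$$

The ratio test requires $\omega_j\ge1/2$, and we have $u_jv_j/\nu=\omega_j\pi_j$. By (11), both $\pi_j$ and $1/\pi_j$ are within $L^{-2}$ of 1 at every iterate. Equation (13) gives

$$\omega_j^+=\frac1{\pi_j}-\omega_j\frac{\Delta v_j}{v_j},\qquad\text{so}\qquad|\omega_j^+-1|\le\frac{1+\omega_j}{L^2}.$$

Call $j$ *settled* if $\omega_j\le2n$. A settled index has $|\omega_j^+-1|\le1/L$. It therefore does not limit the step, and it stays settled. An unsettled index has $\omega_j>1/2$, so $\alpha>0$.

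If $\alpha<1$, some unsettled index arrives at $\omega_j=1/2$ and becomes settled. If $\alpha=1$, the new point has $\mu(z)=\nu$. Then $\omega_j\pi_j\le n$ for all $j$, and every index is settled.

Thus all indices are settled after $n$ steps. The last step is full and ends with $|\omega_j-1|\le1/L$ for every $j$. Its endpoint has $\mu(z)=\nu$ and $\delta(z)\le3\sqrt n/L\le1/4$. This proves (i). $\square$

## 5 A damped Newton algorithm

The algorithm works in phases. Each phase fixes a tableau and tries to jump directly to the smallest target allowed by Theorem 4.1. When a jump is abandoned, the algorithm records the resulting minor. Later jumps stop short of its level and pass it by repeated squaring. Let $N$ be the power of 2 with $4n\le N<8n$.

**Algorithm 1** Given $z^0$ and a tolerance $\epsilon\ge0$, set $z=z^0$.

1) If $\mu(z)\le\epsilon$, STOP. Otherwise begin a phase. Scale at $z$, divide $\epsilon$ by the same factor as $\mu$, and compute the tableau of Lemma 4.1.

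2) Use Lemma 2.1 to reach $\mu(z)=H^{-4}$ and $\delta(z)\le1/H$. In each pair, name the currently larger variable $v_j$ and the other $u_j$, breaking ties arbitrarily. Form $J$ and $Z$. Let $\zeta$ be the maximum of $\epsilon$ and the absolute values of the entries of $h_J$ and $K_{JJ}$. Set $\mathcal D=\{0\}$.

3) Put $\mu=\mu(z)$. If some $v_j<1/L$, or if $\mu\le H\zeta$, go to step 5. Otherwise, if $\zeta=0$, STOP and return the point of $F$ with $u_I=0$ and the current $v_J$.

4) Let $d_*=\max\{d\in\mathcal D:d\le\sqrt\mu\}$, and put
$$\nu=\max\big\{H\zeta,\ \min\{\mu^2,\ d_*^{1/N}\}\big\}.$$
Run Jump$(z,\nu)$. If it is completed, move to its endpoint and take centering steps until $\delta\le1/H$. If it is abandoned, stay at $z$ and add the number $d$ of Theorem 4.1(ii) to $\mathcal D$. Go to step 3.

5) Use Lemma 2.1 to divide $\mu(z)$ by $H^3$. Undo the scaling and go to step 1.

Step 3 ensures that every jump satisfies the hypotheses of Theorem 4.1. Hence the accepted iterates form a sequence of damped steps on the original problem. We now bound the length of a phase and the number of phases.

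**Proposition 5.1** *A phase solves $O(n^3\log^2n)$ Newton systems, including those in abandoned jumps.*

PROOF: Let $\Lambda=O(n^2\log n)$ be the bound of Theorem 3.1 for $Z$. A completed jump with $\nu=H\zeta$ is the last jump of its phase. Every other completed jump has $\nu\le\mu^2$.

First consider an abandoned jump that returns $d$. Since $\nu<\mu^2$, the choice of $\nu$ gives

$$d_*\le\nu^N\le\nu^{4n}\le d^2. \tag{15}$$

We claim that no level is returned three times. Suppose that $d_1,d_2,d_3$ have the same level and are returned in this order, at values $\mu_1\ge\mu_2\ge\mu_3$ of $\mu$. Each $d_i$ exceeds the square of each of the others.

By (15), $d_1>\sqrt{\mu_2}$ and $d_2>\sqrt{\mu_3}$. As $d_2\le\sqrt{\mu_2}$, we have $\mu_3<\mu_2$. A jump was therefore completed in between, and it was not the last, so $\mu_3\le\mu_2^2$. But then

$$d_3\le\sqrt{\mu_3}\le\mu_2<d_1^2,$$

a contradiction. Hence at most $2\Lambda$ jumps are abandoned.

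Next consider a completed jump with $\nu>H\zeta$. Then $d_*>0$ and $\nu=\min\{\mu^2,d_*^{1/N}\}$. Whichever term attains the minimum,

$$\nu^N\le d_*\le\nu^{1/4}.$$

For each level of $d_*$, this leaves at most $\log N+3$ possible levels of $\nu$. The targets of successive jumps of this kind have strictly increasing levels. So at most $\Lambda(\log N+3)+1$ jumps are completed.

Each jump, together with its centering steps, solves $O(n)$ systems. Steps 2 and 5 solve $O(n^{2.5})$ more. $\square$

**Proposition 5.2** *At most $n+1$ phases begin at values of $\mu$ in any one straight interval.*

PROOF: Let the interval be $[\mu_-,\mu_+]$. In each pair, give the name $v_j$ to a variable that attains the maximum in (5), and call its partner $u_j$. With these names, the tableau of every phase determines a set $J$. Consider two consecutive phases that begin in the interval, with sets $J$ and $J'$. It suffices to prove $|J'|<|J|$.

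Work in the scaling of the first phase. It starts at $\hat z$ and ends at a point $z'$ with $\mu'=\mu(z')$. We have $\mu_-\le\mu'<1\le\mu_+$ and $\epsilon<\mu'$. By (5) and (3),

$$v_j(\mu_-)\ge2^{-4n}v_j(\mu_+)\ge2^{-4n}\hat v_j/(2n)\ge2^{-4n}/(3n).$$

Let $z\in F$ be any positive point with $\delta(z)\le1/4$ and $\mu_-\le\mu(z)\le1$. By (2), $u_jv_j(\mu_-)\le2n\mu(z)$, so $u_j\le6n^22^{4n}\mu(z)$. Combining this with (9) and $u_jv_j\ge\frac34\mu(z)$ gives

$$1/L\le v_j\le L,\qquad\mu(z)/L\le u_j\le L\mu(z). \tag{16}$$

Thus the names assigned in step 2 agree with ours, and the test on $v$ in step 3 never sends the phase to step 5. The phase reaches step 5 with $\mu\le H\zeta$, and so

$$H^2\mu'\le\zeta.$$

Let $\beta$ be the largest absolute value of an entry of $K_{JJ}$, or zero if $J$ is empty. Evaluate the first equation of (10) at $z(\mu_-)$. By (9) and (16),

$$\|h_J\|_\infty\le(1+n2^n)L\mu_-+3n^2\beta.$$

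Hence $\zeta\le L^2(\mu'+\beta)$, and it follows that

$$\beta\ge H\mu'. \tag{17}$$

Choose $i,j\in J$ with $|K_{ij}|=\beta$. They are distinct because $K$ is skew-symmetric.

For $S\subseteq\{1,\dots,n\}$, let $P(S)$ be the absolute determinant of the map $\Delta\xi\mapsto(\Delta v_S,\Delta u_{S^c})$. It is the absolute value of the principal minor of $K$ indexed by the symmetric difference of $S$ and $J$. Therefore

$$P(S)\le2^n,\qquad P(J\setminus\{i,j\})=\beta^2.$$

Scaling at $z'$ divides each variable by a number within a factor 2 of its value at $z'$. By (16), it changes $P(S)$ into

$$P'(S)=c_S\,P(S)\,(\mu')^{|S|-n},\qquad(2L)^{-n}\le c_S\le(2L)^n.$$

The ratio $P'(S)/P'(J')$ is the absolute value of a principal minor of the next tableau, so it is at most $2^n$. Taking $S=J\setminus\{i,j\}$ and using (17), we obtain

$$2^n\ge\frac{\beta^2(\mu')^{|J|-2-|J'|}}{2^n(2L)^{2n}}\ge\frac{H^2(\mu')^{|J|-|J'|}}{2^n(2L)^{2n}}.$$

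If $|J'|\ge|J|$, this gives $H^2\le(4L)^{2n}$, which is false. $\square$

A related count, through the singular values of a lifting operator, appears in [2]. We can now state the main result.

**Theorem 5.1** *Let $F$ be an $n$-dimensional affine space satisfying (1). Let $z^0\in F$ be positive with $\delta(z^0)\le1/4$, and let $0\le\epsilon<\mu^0$. Algorithm 1 stops after solving*

$$O\big(n^4\log^2n\cdot\ell(\epsilon)\big)$$

*Newton systems, including discarded ones. It uses $O(n^7\log^2n\cdot\ell(\epsilon))$ arithmetic operations, comparisons and square roots.*

*(i) If $\epsilon>0$, it reaches a point with $\mu\le\epsilon$ by damped steps alone. It solves $O(Tn^4\log^2n)$ systems whenever some polygonal path in $\mathcal N$ with $T$ segments achieves the same reduction.*

*(ii) If $\epsilon=0$, damped steps followed by the single rounding operation in step 3 give an exact, strictly complementary solution.*

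PROOF: For $\epsilon>0$, every phase begins in $[\epsilon,\mu^0]$. Proposition 5.2 allows at most $(n+1)\ell(\epsilon)$ phases. For $\epsilon=0$, any finite number of phases begin in some interval $[\epsilon',\mu^0]$ with $\epsilon'>0$, so there are at most $(n+1)\ell(0)$ of them. Proposition 5.1 now bounds the number of systems.

Each system and each matrix $R$ costs $O(n^3)$ operations. A phase makes $O(n^2\log n)$ uses of Lemma 3.1, at $O(n^4)$ operations each. An $N$th root takes $\log N$ square roots. This gives the operation count.

If $\epsilon>0$, then $\zeta>0$ in every phase, and the algorithm stops in step 1. The comparison in (i) is Proposition 2.1(i).

If $\epsilon=0$, the algorithm must stop in step 3, with $h_J=0$ and $K_{JJ}=0$. By (10), the returned point has $u=0$, and its $v$ differs from the current one only by $K_{II}u_I$ in the rows $I$. At the current point, $v\ge e/L$ and $u\le2L\mu e$. Thus $\|K_{II}u_I\|\le L^3\mu<1/L$, and the returned point has $v>0$. $\square$

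**Corollary 5.1** *Suppose that a strictly feasible point of (LP), (LD) with $\delta\le1/4$ is given. For every $\epsilon>0$, Algorithm 1 reaches $\mu\le\epsilon$ in $O(n^4\log^2n\sum_j\mathrm{SLC}_j)$ damped steps. Independently of $b$, $c$, $\mu^0$ and $\epsilon$, this number is bounded by*

*(i) a polynomial in $n$ and $\log\bar\chi_A^*$;*

*(ii) a polynomial in $n$, for totally unimodular $A$ and for minimum-cost generalized flow problems;*

*(iii) $2^{O(n)}$, for every $A$.*

PROOF: Combine Theorem 5.1 with Proposition 2.1(ii). The numbers $\mathrm{SLC}_j$ are known to be polynomial in $n$ and $\log\bar\chi_A^*$, and always at most $2^n$ [2]. They are polynomial in $n$ for generalized flows [4]. See [5, Section 1] for these bounds and for changing the approximation factor in the definition of $\mathrm{SLC}_j$. Totally unimodular matrices have $\bar\chi_A^*=O(n)$. $\square$

Starting points that preserve such structure are discussed in [5, 17]. For an arbitrary instance, one can instead apply Theorem 5.1 to the homogeneous self-dual formulation, whose standard initial point has $\delta=0$. The strictly complementary solution in (ii) then gives optimal solutions or a certificate of infeasibility [19]. In that case $\ell$ refers to the artificial problem, and the structured bounds of Corollary 5.1 need not carry over.

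To conclude, we note that the analysis keeps some of the freedom sought in [16]. After any completed jump, a heuristic may replace the iterate by any positive point of $F$ with smaller $\mu$ and $\delta\le1/4$. After centering, both propositions of this section apply unchanged. By Proposition 2.2, however, one cannot also require the potential to decrease at every damped step. We have not determined whether the targets can be chosen from the iterates alone, or whether some damped rule takes polynomially many steps on every linear program.
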